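# Total Variation Limit Theorem for Sample Quantiles with Locally Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sample quantiles of locally dependent data without near ties are asymptotically Gaussian in total variation. Unlike in the Kolmogorov distance, the exponent of the rate depends on the size of the dependency neighborhoods. For a dependency graph of bounded degree and neighborhoods of size $d+1$, the distance is $O(n^{-1/(4d)}\sqrt{\log n})$, and for odd $d$ this is optimal up to a logarithmic factor. Convergence persists for degrees up to order $\log n/\log\log n$ and can fail for degrees of order $\log n$. The proof turns Stein's identity into a linear recurrence for the laws of consecutive order statistics.

## 1. Introduction

A sample quantile of i.i.d. continuous data has an explicit density, so its Gaussian approximation is known in strong metrics. Under smoothness assumptions the error in total variation is $O(n^{-1/2})$ (Reiss, 1989, Chapter 4), and convergence also holds in relative entropy (Cardone, Dytso and Rush, 2023). For dependent data the literature concerns distribution functions. Sen (1968) proved asymptotic normality for $m$-dependent sequences, and Lahiri and Sun (2009) obtained a Berry–Esseen theorem for strongly mixing ones. Dey and Terlov (2022) treated general dependency neighborhoods. For neighborhoods of bounded size their bound in the Kolmogorov distance is $O(\log n/\sqrt n)$, and the size only affects the constant. They rewrite the event that a quantile is at most $x$ in terms of a sum of indicators, a device available only for half-lines. Recent refinements of the Berry–Esseen bound for locally dependent sums, such as Cai, Shao and Zhang (2026) and Janisch (2026), also concern half-lines.

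We ask whether the approximation of Dey and Terlov holds for all Borel sets, and at what rate. To our knowledge this has not been studied. The answer is yes, provided that two observations are unlikely to nearly coincide. However, the size of the neighborhoods moves from the constant into the exponent. The worst-case rate is $n^{-1/12}$ for neighborhoods of size four, $n^{-1/20}$ for size six, and so on, up to logarithms. Neighborhoods of size $O(\log n)$ can destroy the convergence altogether, although the Kolmogorov bound tolerates any size $o(n^{1/4})$.

### 1.1. Stein's method

Stein's method for local dependence (Stein, 1972; Chen and Shao, 2004) starts from the identity

$$\mathbb E\big[(\xi_i-\mathbb E\xi_i)\,F\big]=0, \tag{1.1}$$

where $\xi_i$ is a function of the $i$th observation and $F$ is a function of the observations outside its neighborhood. To reach total variation or local limit theorems, one usually supplements (1.1) with a smoothness estimate, typically obtained from a sum of conditionally independent variables; see Röllin and Ross (2015) and Barbour, Röllin and Ross (2019). A dependency graph provides no conditional independence, and the number of observations below a given level need not satisfy a local limit theorem.

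We use (1.1) differently and solve no Stein equation. Deleting a neighborhood shifts the ranks of the central observations by a bounded amount. Consequently (1.1) yields an approximate linear recurrence in $s$ for the laws of the order statistics $X_{(s)}$. The roots of its characteristic polynomial determine the rate.

### 1.2. Notation

We write $Z$ for a standard normal variable, with distribution function $\Phi$ and density $\phi$. The total variation distance is $d_{\rm TV}(X,Y)=\sup_S|\mathbb P(X\in S)-\mathbb P(Y\in S)|$, the supremum being over Borel sets. The Lebesgue measure of $S\subset\mathbb R$ is $|S|$.

For a Laurent polynomial $v(z)=\sum_r v_rz^r$, we denote by $\|v\|_1$ and $\|v\|_2$ the norms of its coefficient sequence. Thus $\|v\|_2$ is also the $L^2$ norm of $v$ on the unit circle, and $\|vw\|_j\le\|v\|_1\|w\|_j$ for $j=1,2$. The *reach* of $v$ is $\max\{|r|:v_r\ne0\}$. Laurent polynomials act on sequences by
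$$(v\cdot H)_s=\sum_r v_rH_{s+r},\qquad\text{so that}\qquad (vw)\cdot H=v\cdot(w\cdot H).$$

### 1.3. Setup

Let $X_1,\dots,X_n$ be real random variables with distribution functions $F_i$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. Fix $\alpha\in(0,1)$ and $\mu\in\mathbb R$. The sample quantile is
$$Q_n=X_{(k)},\qquad k=\lfloor n\alpha\rfloor+1,$$
and we write $M_n$ for it when $\alpha=1/2$. Put
$$\theta_n=\frac1n\sum_iF_i'(\mu),\qquad \sigma_n^2=\frac1n\operatorname{Var}\sum_i\mathbf 1_{X_i\le\mu}.$$

**Assumption 1.1.** For some $A\ge1$ and $J=[\mu-1/A,\mu+1/A]$:

1. Each $F_i$ satisfies $F_i(\mu)=\alpha$ and is twice continuously differentiable on $J$, where $|F_i'|,|F_i''|\le A$.
2. $\theta_n\ge 1/A$ and $\sigma_n^2\ge1/A$.
3. $\mathbb P(X_i\in I,\,X_j\in I)\le A|I|^2$ for all $i\ne j$ and all intervals $I\subset J$.

The first two conditions are those of Dey and Terlov, except that $\mu$ need not be the unique $\alpha$-quantile of each $F_i$. The third excludes near ties. It holds when the pairs $(X_i,X_j)$ have uniformly bounded densities.

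A graph on $[n]$ is a *dependency graph* if $(X_i)_{i\in I}$ and $(X_j)_{j\in I'}$ are independent whenever $I$ and $I'$ are disjoint and not joined by an edge.

**Assumption 1.2.** For integers $2\le d\le\Delta$:

1. The variables have a dependency graph of maximum degree at most $\Delta$.
2. For each $i$ there is a set $N_i$, consisting of $i$ and at most $d$ of its neighbors in this graph, such that $X_i$ is independent of $(X_j)_{j\notin N_i}$.

The second condition follows from the first when $d=\Delta$. In the notation of Dey and Terlov, $d+1$ bounds the parameter $D_1$.

### 1.4. Main results

**Theorem 1.3.** *There is an absolute constant $\kappa$ such that, under Assumptions 1.1 and 1.2 and for all $n\ge2$,*
$$d_{\rm TV}\Big(\frac{\theta_n\sqrt n}{\sigma_n}(Q_n-\mu),\,Z\Big)\le C\,\Delta^{\kappa}\,n^{-\frac1{4d}}\sqrt{\log n},$$
*where $C$ depends only on $A$ and $\alpha$.*

The next theorem shows that the exponent is not an artifact of the proof.

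**Theorem 1.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $d\ge3$ be odd, and let $n=2dB\ge n_0$ with $B\ge3$ an integer. Then there are pairwise independent $X_1,\dots,X_n$ satisfying Assumptions 1.1 and 1.2 with $\alpha=1/2$, $\mu=0$, $A=4$ and $\Delta=6d-1$, for which*
$$d_{\rm TV}\Big(\frac{\theta_n\sqrt n}{\sigma_n}M_n,\,Z\Big)\ge c\,\frac{n^{-\frac1{4d}}}{\sqrt{\log n}}.$$
*If $d\ge2\log n$, the variables can be chosen so that this distance is at least $c$.*

**Remark 1.5.** The examples use two different marginal laws. A local shuffle makes every marginal uniform on $[-2,2]$ while preserving the median, the dependency graph and Assumption 1.1; see Section 5.1. Thus, for identically distributed data and a fixed large degree $\Delta$, the worst-case rate is still $n^{-\Theta(1/\Delta)}$.

**Corollary 1.6.** *Under Assumption 1.1 with fixed $A$ and $\alpha$, the sample quantile is asymptotically Gaussian in total variation if the dependency graph has degree at most $c_0\log n/\log\log n$, where $c_0>0$ is absolute. This is false for degree at most $18\log n$, even for uniform marginals.*

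*Proof.* With $d=\Delta$, the bound in Theorem 1.3 is at most $C(\log n)^{\kappa+1/2-1/(4c_0)}$. For the second claim, use Theorem 1.4 and Remark 1.5 along a sequence with $2\log n\le d\le3\log n$. ∎

Two hypotheses of Theorem 1.3 go beyond those of Dey and Terlov: the absence of near ties and the existence of a dependency graph. We show in Section 5.2 that neither can be dropped.

### 1.5. Organization

Section 2 applies Theorem 1.3 to stationary sequences and moving averages. Section 3 collects the tools, and Section 4 proves Theorem 1.3. Section 5 proves Theorem 1.4 and describes what remains open.

## 2. Application to the moving-average model

For stationary sequences the lower bound on the variance is automatic.

**Corollary 2.1.** *Let $(X_i)_{i\in\mathbb Z}$ be stationary and $q$-dependent, $q\ge1$. Suppose that conditions 1 and 3 of Assumption 1.1 hold and that $\theta=F_1'(\mu)>0$. Then $\sigma^2=\lim\sigma_n^2$ is positive and*
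$$d_{\rm TV}\Big(\frac{\theta\sqrt n}{\sigma}(Q_n-\mu),\,Z\Big)=O\big(n^{-\frac1{8q}}\sqrt{\log n}\big).$$

*Proof.* Positivity follows from a standard argument; compare Aizenman, Goldstein and Lebowitz (2001). If $\sigma=0$, then by Janson (2015, Theorem 1.1) we have $\mathbf 1_{X_i\le\mu}=\alpha+R_i-R_{i-1}$ for a stationary $(q-1)$-dependent sequence $(R_i)$. Hence $e^{2\pi \mathrm iR_j}=e^{-2\pi \mathrm i\alpha j}e^{2\pi \mathrm iR_0}$. Taking $j=q$ shows that $e^{2\pi \mathrm iR_0}$ is independent of itself, hence constant. Stationarity then forces $\alpha\in\mathbb Z$, a contradiction.

Since $\sigma_n^2=\sigma^2+O(1/n)$, Theorem 1.3 applies with $d=\Delta=2q$, and replacing $\sigma_n$ by $\sigma$ costs $O(1/n)$. ∎

Consider the MA$(q)$ model $X_t=\mu+\zeta_t+\sum_{i=1}^qc_i\zeta_{t-i}$. Let the $\zeta_t$ be i.i.d. with a positive, symmetric, continuously differentiable density $f$, and suppose that $f$ and $f'$ are bounded. Conditioning on earlier innovations gives
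$$\mathbb P(X_s\in I,X_t\in I)\le\|f\|_\infty^2|I|^2\qquad (s\neq t).$$
The marginal density is positive and has a bounded continuous derivative. Corollary 2.1 therefore applies to the sample median. We do not claim that its exponent is optimal for this particular model.

## 3. Preliminary Results

### 3.1. Local dependence

We use three published results.

**Theorem 3.1** (Janson, 2004, Theorem 2.1). *Suppose that $\xi_1,\dots,\xi_n$ have a dependency graph of degree at most $\Delta$, and that each takes values in an interval of length one. Then, for $t>0$,*
$$\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)\ge t\Big)\le \exp\Big(-\frac{2t^2}{(\Delta+1)n}\Big).$$

**Theorem 3.2** (Chen and Shao, 2004, Theorem 2.7). *In the same setting, let $s^2=\operatorname{Var}\sum_i\xi_i>0$. The Kolmogorov distance between $s^{-1}\sum_i(\xi_i-\mathbb E\xi_i)$ and $Z$ is at most $75(\Delta+1)^{10}n/s^3$.*

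**Theorem 3.3** (Arratia, Goldstein and Gordon, 1989, Theorem 2). *Let $(I_a)$ be a finite family of indicators. Suppose that $I_a$ is independent of $(I_b)_{b\notin B_a}$, where $a\in B_a$. The total variation distance between $(I_a)$ and a family of independent Poisson variables with the same means is at most*
$$4\sum_a\sum_{b\in B_a}\mathbb EI_a\,\mathbb EI_b+4\sum_a\sum_{b\in B_a\setminus\{a\}}\mathbb E[I_aI_b].$$

### 3.2. Oscillating sums over a Poisson process

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of unit rate on $(0,\infty)$, and let $\Gamma_0=0$. The next lemma gives square-root cancellation in weighted sums of $\mathbf 1_S(\Gamma_r)$, uniformly in the set $S$.

**Lemma 3.4.** *Let $S$ be a Borel set. Let $f=(z-1)^3w$, where $w$ is a Laurent polynomial and $f_r=0$ for $r\le0$. For an absolute constant $C$ and all $x\ge1$,*
$$\mathbb P\Big(\Big|\sum_rf_r\mathbf 1_S(\Gamma_r)\Big|>Cx\|w\|_2\Big)\le4e^{-x^2}.$$

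*Proof.* Let $\gamma_r$ be the density of $\Gamma_r$ for $r\ge1$, and let $\gamma_r=0$ for $r\le0$. Put
$$\delta_r=\|\gamma_{r+3}-3\gamma_{r+2}+3\gamma_{r+1}-\gamma_r\|_{L^1}.$$
Then $\delta_r\le8$ for all $r$, and $\delta_r=0$ for $r\le-3$.

Since $\gamma_{j+1}'=\gamma_j-\gamma_{j+1}$ for $j\ge1$, we have $\delta_r=\|\gamma_{r+3}'''\|_{L^1}$ for $r\ge3$. For $j\ge2$, unimodality and Stirling's formula give $\|\gamma_j'\|_{L^1}=2\max\gamma_j\le Cj^{-1/2}$. Write $\gamma_{r+3}$ as a convolution of three gamma densities of nearly equal orders and differentiate each once. This gives $\delta_r\le Cr^{-3/2}$, so $\sum_r\delta_r<\infty$.

For $t\ge0$ define
$$R_t=\mathbb E\Big[\sum_{r>t}f_r\mathbf 1_S(\Gamma_r)\,\Big|\,\Gamma_0,\dots,\Gamma_t\Big]=\int_0^\infty\mathbf 1_S(\Gamma_t+y)\sum_rf_{t+r}\gamma_r(y)\,dy.$$
Summation by parts gives $|R_t|\le\rho_t:=\sum_r|w_{t+r}|\delta_r$. By Young's inequality, $\sum_t\rho_t^2\le C\|w\|_2^2$.

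The Doob martingale of $\sum_rf_r\mathbf 1_S(\Gamma_r)$ starts at $R_0$. Its $t$th increment is $f_t\mathbf 1_S(\Gamma_t)+R_t-R_{t-1}$, which is at most $|f_t|+\rho_t+\rho_{t-1}$ in modulus. The squares of these bounds sum to at most $C\|w\|_2^2$. Apply Azuma's inequality to the real and imaginary parts. ∎

### 3.3. Approximate inverse of a polynomial

We will need to invert a polynomial that may vanish on the unit circle.

**Lemma 3.5.** *Let $b$ be a polynomial of degree at most $d$ with $b(1)=1$, and let $\ell\ge d\ge2$. There is a Laurent polynomial $g$ of reach at most $d\ell\log\ell+d$ such that*
$$\|g\|_1\le(2\ell)^d,\qquad\|g\|_2\le\frac{(2\ell)^d}{\sqrt\ell},\qquad\|1-bg\|_2\le\frac{6d}{\sqrt\ell}.$$

*Proof.* If $b=1$, take $g=1$. Otherwise list the roots $\zeta_j$ of $b$ with multiplicity, and set
$$(\omega_j,x_j)=\begin{cases}(1/\zeta_j,\ z/\zeta_j)&\text{if }|\zeta_j|\ge1,\\ (\zeta_j,\ \zeta_j/z)&\text{if }|\zeta_j|<1.\end{cases}$$
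Then $|\omega_j|\le1$, and $|x_j|\le1$ when $|z|=1$. If $a$ roots lie in the open unit disc, then
$$b(z)=z^{a}\prod_j\frac{1-x_j}{1-\omega_j}.$$

Put $\rho=1-1/\ell$ and $m=\lceil\ell\log\ell\rceil$, so that $\rho^m\le1/\ell$. Define
$$q(x)=\rho\sum_{r=0}^{m-1}(\rho x)^r,\qquad g=z^{-a}\prod_j(1-\omega_j)\,q(x_j).$$
As Laurent polynomials in $z$, the factors satisfy $\|q(x_j)\|_1\le\ell$ and $\|q(x_j)\|_2\le\sqrt\ell$. This proves the claims on the reach and on the norms of $g$.

Next, $bg=\prod_j(1-x_j)q(x_j)$, and
$$(1-x)q(x)=\frac{\rho(1-x)}{1-\rho x}\big(1-(\rho x)^m\big),\qquad \frac{\rho(1-x)}{1-\rho x}=1-\frac{1-\rho}{1-\rho x}.$$
For $|x|\le1$ we have
$$|1-\rho x|^2-\rho^2|1-x|^2=(1-\rho)(1+\rho-2\rho\operatorname{Re}x)\ge0.$$
Hence each factor $(1-x_j)q(x_j)$ has modulus at most $1+1/\ell$ on the unit circle. Its $L^2$ distance from $1$ is at most
$$\frac{1-\rho}{\sqrt{1-\rho^2}}+\frac1\ell\le\frac2{\sqrt\ell}.$$
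Telescoping the product and using $(1+1/\ell)^d\le e$ proves the last claim. ∎

## 4. Proof of the Upper Bound

In this section, $f\lesssim g$ and $f=O(g)$ mean that $|f|\le C\Delta^\kappa g$, with $\kappa$ absolute and $C$ depending only on $A$ and $\alpha$. Set
$$\ell=\tfrac12n^{\frac1{2d}},\qquad \ell_0=\lfloor n^{1/4}\rfloor,\qquad L=\lfloor n^{3/10}\rfloor,\qquad W=\sqrt{(\Delta+1)\,n\log n}.$$
We may assume that $\Delta\le n^{1/100}$, that $\ell\ge d$, and that $n$ is large in terms of $A$ and $\alpha$. In each of the other cases Theorem 1.3 is trivial for suitable $C$ and $\kappa$.

### 4.1. Rescaling and coarse approximation

Let $\Lambda(x)=\sum_i(F_i(x)-\alpha)$ and $Y_i=\Lambda(X_i)$. The function $\Lambda$ is nondecreasing, so $Y_{(k)}=\Lambda(Q_n)$. The $Y_i$ satisfy Assumption 1.2.

For $|x-\mu|\le1/(2A^2)$ we have $\Lambda'(x)\ge n/(2A)$. It follows that, for every interval $I\subset[-2W,2W]$ and all $i\ne j$,

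$$\sum_i\mathbb P(Y_i\in I)=|I|,\qquad \mathbb P(Y_i\in I)\le\frac{2A^2|I|}n,\qquad \mathbb P(Y_i\in I,Y_j\in I)\le\frac{4A^3|I|^2}{n^2}. \tag{4.1}$$

Write $\nu(y)=\#\{i:Y_i\le y\}$. Then $\mathbb E\nu(y)=n\alpha+y$ for $|y|\le2W$, and $\operatorname{Var}\nu(0)=n\sigma_n^2$. Let $G\sim\mathrm N(0,n\sigma_n^2)$, and let $U$ be uniform on $[0,1]$ and independent of everything else.

**Lemma 4.1.** *We have $\mathbb P(|Y_{(k)}|>W)\le2n^{-2}$ and*
$$d_{\rm TV}(Y_{(k)}+\ell_0U,\,G)\lesssim n^{-1/4}\log n.$$

*Proof.* As in Dey and Terlov (2022), we use $\{Y_{(k)}\le y\}=\{\nu(y)\ge k\}$. Theorem 3.1 at $y=\pm W$ gives the tail bound. The same bound holds for $G$, because $\sigma_n^2\le(\Delta+1)/4$.

At most $(\Delta+1)n$ covariances contribute to $\operatorname{Var}\nu(y)$. By (4.1),
$$\big|n^{-1}\operatorname{Var}\nu(y)-\sigma_n^2\big|\le C\Delta|y|/n\qquad(|y|\le2W),$$
which is at most $\sigma_n^2/2$. Theorem 3.2 now gives
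$$\sup_{|y|\le2W}\big|\mathbb P(Y_{(k)}\le y)-\mathbb P(G\le y)\big|\lesssim\sqrt{\log n/n}.$$

The density of $Y_{(k)}+\ell_0U$ at $y$ is $\ell_0^{-1}\mathbb P(y-\ell_0<Y_{(k)}\le y)$, and the same formula holds for $G+\ell_0U$. Integrating the difference over $|y|\le W+\ell_0$ and using the tail bounds yields
$$d_{\rm TV}(Y_{(k)}+\ell_0U,\,G+\ell_0U)\lesssim\frac W{\ell_0}\sqrt{\frac{\log n}n}\lesssim n^{-1/4}\log n.$$
Finally, $d_{\rm TV}(G+\ell_0U,G)\lesssim\ell_0/\sqrt n$. ∎

It remains to remove the smoothing. Fix a Borel set $S\subset\mathbb R$ and put
$$H_s=\mathbf 1_S(Y_{(s)}),$$
with $H_s=0$ for $s\notin[n]$. All estimates below are uniform in $S$.

### 4.2. A recurrence for the order statistics

Let $\xi_i=\mathbf 1_{Y_i\le0}$ and $V_i=\sum_{j\in N_i}\xi_j$. Define the polynomial
$$p(z)=\frac1n\sum_i\mathbb E\big[(\xi_i-\alpha)z^{V_i}\big].$$
Since $\xi_i$ is independent of $\xi_j$ for $j\notin N_i$, we have

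$$\deg p\le d+1,\qquad\|p\|_1\le1,\qquad p(1)=0,\qquad p'(1)=\sigma_n^2. \tag{4.2}$$

**Lemma 4.2.** *Let $v$ be a Laurent polynomial of reach at most $L$, and let $F^*=\max_{0\le r\le d+1}|(v\cdot H)_{k+r}|$. Then*
$$\big|\mathbb E\,((pv)\cdot H)_k\big|\lesssim n^{-1/2}\|F^*\|_{L^{4/3}}+\frac Ln\|v\|_1.$$

*Proof.* Write $F_s=(v\cdot H)_s$ within this proof. Let $F^{(i)}$ be the value of $F_k$ computed from the sample with the observations in $N_i$ deleted. It is independent of $\xi_i$, so

$$\mathbb E\big[(\xi_i-\alpha)F^{(i)}\big]=0. \tag{4.3}$$

Rank the observations, breaking ties by index. Call $i$ *central* if some member of $N_i$ has rank in $[k-L,\,k+L+d+1]$. Each index belongs to at most $\Delta+1$ of the sets $N_i$. Hence there are $O(L)$ central indices, and for them we use $|F^{(i)}-F_{k+V_i}|\le2\|v\|_1$.

Suppose that $i$ is not central, and let $V_i'$ be the number of members of $N_i$ with rank less than $k$. For $|s-k|\le L$, the $s$th order statistic of the reduced sample is $Y_{(s+V_i')}$. Therefore $F^{(i)}=F_{k+V_i'}$.

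The variable $V_i$ counts the members of $N_i$ with rank at most $\nu(0)$. So $V_i'\ne V_i$ for at most $(\Delta+1)|\nu(0)-k+1|$ indices $i$. For the noncentral ones among them we use $|F^{(i)}-F_{k+V_i}|\le2F^*$.

Set $T_r=n^{-1}\sum_i(\xi_i-\alpha)\mathbf 1_{V_i=r}$, so that $\mathbb ET_r=p_r$. We have shown that
$$\Big|\frac1n\sum_i(\xi_i-\alpha)F^{(i)}-\sum_{r=0}^{d+1}T_rF_{k+r}\Big|\lesssim\frac Ln\|v\|_1+\frac{|\nu(0)-k+1|}n\,F^*.$$
Take expectations and use (4.3) to obtain
$$\Big|\sum_rp_r\,\mathbb EF_{k+r}\Big|\lesssim\frac Ln\|v\|_1+\mathbb E\Big[\Big(\frac{|\nu(0)-k+1|}n+\sum_r|T_r-p_r|\Big)F^*\Big].$$

The summands of $T_r$ have a dependency graph of degree at most $(\Delta+1)^3$, obtained by joining vertices at distance at most three. By Theorem 3.1, the expression in parentheses has $L^4$ norm $O(n^{-1/2})$. Hölder's inequality completes the proof. ∎

### 4.3. Regularity near the quantile

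The observations in a short interval form approximately a Poisson process. The location of $Y_{(k)}$ may depend on this process in a complicated way, so we control all locations at once.

**Lemma 4.3.** *Let $f=(z-1)^3w$ have reach at most $L$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim n^{-1/5}\sqrt{\log n}$ on which*

$$|(f\cdot H)_s|\lesssim\|w\|_2\sqrt{\log n}\qquad(k\le s\le k+d+1) \tag{4.4}$$

*and*

$$\frac1{\ell_0}\sum_{r=0}^{\ell_0-1}H_{k+r}=\frac{\big|S\cap[Y_{(k)},Y_{(k)}+\ell_0]\big|}{\ell_0}+O\big(n^{-1/8}\sqrt{\log n}\big). \tag{4.5}$$

*Proof.* Consider the intervals $I_j=[(j-2)L,(j+3)L]$ with $|j|L\le W+L$. Call a finite configuration in $I_j$ *regular* if its points $y_1<\dots<y_m$ are distinct and have the following two properties.

**(R1)** For every interval $I\subset I_j$ and for $S'\in\{S,\mathbb R\}$,
$$\big|\#\{t:y_t\in I\cap S'\}-|I\cap S'|\big|\le C_0\sqrt{(|I|+\log n)\log n}.$$

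**(R2)** For every $t$ with $L<t\le m-L$,
$$\Big|\sum_rf_r\mathbf 1_S(y_{t+r})\Big|\le C_0\|w\|_2\sqrt{\log n}.$$

If the absolute constant $C_0$ is large, a unit Poisson process on $I_j$ is regular with probability at least $1-n^{-2}$. For (R1), apply Bernstein's inequality and a union bound to the intervals with integer endpoints, and sandwich a general interval between two of these. For (R2), note that (R1) forces $m\le n$. Extend the process to the right of $I_j$ and apply Lemma 3.4 to $z^tf$ for $L<t\le n$.

Now partition $I_j$ into finitely many intervals $E_u$. Apply Theorem 3.3 to the indicators $\mathbf 1_{Y_i\in E_u}$, taking as the neighborhood of $(i,u)$ all pairs $(i',u')$ with $i'$ equal or adjacent to $i$. By (4.1), the counts in the intervals $E_u$ are within total variation distance $O(L^2/n)$ of independent Poisson variables with means $|E_u|$. This bound does not depend on the partition. Dyadic partitions generate the $\sigma$-field of point configurations, so the same bound holds between the configuration of the $Y_i$ in $I_j$ and the unit Poisson process.

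Let $\mathcal G$ be the event that $|Y_{(k)}|\le W$ and that the configuration in every $I_j$ is regular. There are $O(W/L)$ intervals, so Lemma 4.1 gives
$$\mathbb P(\mathcal G^c)\lesssim\frac WL\cdot\frac{L^2}n\lesssim n^{-1/5}\sqrt{\log n}.$$

On $\mathcal G$, choose $j$ with $Y_{(k)}\in[jL,(j+1)L)$. By (R1), at least $3L/2$ points of $I_j$ lie on each side of $Y_{(k)}$. Thus (R2) implies (4.4).

The interval $[Y_{(k)},Y_{(k)}+\ell_0]$ contains $\ell_0+O(\sqrt{\ell_0\log n})$ points, and these are $Y_{(k)},Y_{(k+1)},\dots$. Applying (R1) to this interval with $S'=S$ proves (4.5). ∎

### 4.4. Proof of Theorem 1.3

By (4.2), we can write
$$p=\sigma_n^2(z-1)\,b,\qquad1-b=(z-1)\,u,$$
where $b$ and $u$ are polynomials of degree at most $d$ and $b(1)=1$. Division by $z-1$ replaces coefficients by partial sums, so $\|b\|_1,\|u\|_1\lesssim1$.

Let $g$ be given by Lemma 3.5. Since $(2\ell)^d=\sqrt n$,

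$$\|g\|_1\le\sqrt n,\qquad\|g\|_2\le\sqrt{n/\ell},\qquad\|1-bg\|_2\lesssim\ell^{-1/2}. \tag{4.6}$$

Put $a=\ell_0^{-1}\sum_{r=0}^{\ell_0-1}z^r$ and $\beta=1-(1-b)^4$. The polynomial $\beta$ is divisible by $b$, and $\beta(1)=1$. We split $1=\beta+(1-b)^4$ further as

$$1=a\beta+p\,v+f+p\,\tilde f, \tag{4.7}$$

where
$$v=\frac1{\sigma_n^2}\cdot\frac{1-a}{z-1}\cdot\frac\beta b,\qquad f=(z-1)^4u^4(1-bg),\qquad\tilde f=\frac{(z-1)^3u^4g}{\sigma_n^2}.$$
Indeed, $pv=(1-a)\beta$, $f=(1-b)^4(1-bg)$ and $p\tilde f=(1-b)^4bg$.

Since $d\le\ell\le n^{1/4}$ and $d\log\ell\le\frac12\log n$, the Laurent polynomials $v$, $f$ and $\tilde f$ have reach at most $L$. Let $\mathcal G$ be the intersection of the events of Lemma 4.3 for $f$ and for $\tilde f$. We apply (4.7) to $H$, evaluate at $k$, and take expectations.

*The term $a\beta$.* Shifting an average of length $\ell_0$ by $r$ places changes it by at most $r/\ell_0$. Since $\beta(1)=1$, $\deg\beta\le4d$ and $\|\beta\|_1\lesssim1$, we get $((a\beta)\cdot H)_k=(a\cdot H)_k+O(1/\ell_0)$. By (4.5) and Lemma 4.1,
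$$\begin{aligned}\mathbb E\,((a\beta)\cdot H)_k&=\mathbb P(Y_{(k)}+\ell_0U\in S)+O\big(n^{-1/8}\sqrt{\log n}\big)\\&=\mathbb P(G\in S)+O\big(n^{-1/8}\sqrt{\log n}\big).\end{aligned}$$

*The term $pv$.* Here $F^*\le\|v\|_1\lesssim\ell_0$. Lemma 4.2 gives $|\mathbb E((pv)\cdot H)_k|\lesssim n^{-1/4}$.

*The term $f$.* On $\mathcal G$, (4.4) and (4.6) give $|(f\cdot H)_k|\lesssim\sqrt{\log n/\ell}$. Off $\mathcal G$, we use
$$|(f\cdot H)_k|\le\|f\|_1\le\sqrt{2L+1}\,\|f\|_2\lesssim\sqrt{L/\ell}.$$
Since $\sqrt L\,\mathbb P(\mathcal G^c)\lesssim1$, it follows that $\mathbb E|(f\cdot H)_k|\lesssim\sqrt{\log n/\ell}$.

*The term $p\tilde f$.* Let $F^*$ correspond to $\tilde f$. By (4.4) and (4.6), we have $F^*\lesssim\sqrt{n\log n/\ell}$ on $\mathcal G$, and $F^*\le\|\tilde f\|_1\lesssim\sqrt n$ everywhere. Lemma 4.2 gives
$$\big|\mathbb E((p\tilde f)\cdot H)_k\big|\lesssim\sqrt{\frac{\log n}\ell}+\mathbb P(\mathcal G^c)^{3/4}+\frac L{\sqrt n}\lesssim\sqrt{\frac{\log n}\ell}+n^{-1/8}.$$

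Now $\mathbb EH_k=\mathbb P(Y_{(k)}\in S)$, the set $S$ is arbitrary, and $d\ge2$. The four estimates therefore give

$$d_{\rm TV}(Y_{(k)},G)\lesssim n^{-\frac1{4d}}\sqrt{\log n}. \tag{4.8}$$

It remains to undo the rescaling. Put
$$\Psi(x)=\frac1{\sigma_n\sqrt n}\,\Lambda\Big(\mu+\frac{\sigma_nx}{\theta_n\sqrt n}\Big).$$
This nondecreasing function maps $\theta_n\sqrt n(Q_n-\mu)/\sigma_n$ to $Y_{(k)}/(\sigma_n\sqrt n)$. It satisfies $\Psi(0)=0$ and $|\Psi'(x)-1|\le C\sqrt{\Delta/n}\,\log n$ for $|x|\le2\log n$. In particular it is strictly increasing on this range.

For a Borel set $E\subset[-\log n,\log n]$, (4.8) yields
$$\mathbb P\Big(\frac{\theta_n\sqrt n}{\sigma_n}(Q_n-\mu)\in E\Big)=\int_E\phi(\Psi(x))\Psi'(x)\,dx+O\big(n^{-\frac1{4d}}\sqrt{\log n}\big).$$
The integral equals $\mathbb P(Z\in E)+O(\log^3n/\sqrt n)$. The choice $E=[-\log n,\log n]$ also controls the mass outside this interval. This proves the theorem. ∎

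## 5. Optimal rate of convergence

A law can be perturbed by a product of signs without changing any marginal that omits one of the signs. This device is classical. See Janson (1988) for failures of the central limit theorem under limited independence, and Boppana, Håstad, Lee and Viola (2016) for the relation between limited independence and congruences of sums.

A global parity constraint is not enough here. We need to choose the parity of a rank separately in each of many short ranges, without breaking local dependence. A small phase correction in each block makes this possible.

### 5.1. Proof of Theorem 1.4

**The reference law.** Divide the $n=2dB$ indices into $B$ groups of size $2d$. In each group, call $d$ variables *inner* and the other $d$ *outer*. Let $\mathcal O_j$ be the set of outer indices of group $j$. Under the reference law $\mathbb P_0$ all variables are independent. The inner ones are uniform on $[-1,1]$, and the outer ones are uniform on $\{1<|x|<2\}$.

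Write $s_i$ for the sign of an outer variable, and set
$$\Sigma_j=\sum_{i\in \mathcal O_j}s_i,\qquad\chi_j=\prod_{i\in \mathcal O_j}s_i,\qquad R=\sum_j\chi_j,\qquad K=\frac n4+1+\frac12\sum_j\Sigma_j.$$
The variable $K$ is an integer in $[1,n/2+1]$. Unless all outer signs are positive, $K\le n/2$ and the median $M_n=X_{(n/2+1)}$ is the $K$th smallest inner variable.

Let $\delta=n^{-4}$ and $\eta(x)=(-1)^{\lfloor x/\delta\rfloor}$. Call the intervals $[2j\delta,(2j+2)\delta)$, $j\in\mathbb Z$, *cells*. Order the inner variables by their cells, breaking ties by index, and let $\eta_1,\dots,\eta_{n/2}$ be their values of $\eta$ in that order. Under $\mathbb P_0$ these are independent fair signs, independent of the outer variables. Two inner variables share a cell with probability at most $n^{-2}$. Hence

$$\mathbb P_0\big(K\le n/2\text{ and }\eta(M_n)=\eta_K\big)\ge1-2n^{-2}. \tag{5.1}$$

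**The phase correction.** Since $d$ is odd,
$$\lambda(t)=\arctan\big((-1)^{(d+1)/2}\tan^d(t/2)\big),\qquad|t|\le1,$$
is an odd function with $|\lambda(t)|\le|t|^d$. We have $e^{\mathrm i\pi s/2}=\mathrm is$ for $s=\pm1$, and $e^{\mathrm i\lambda\chi_j}=\cos\lambda+\mathrm i\chi_j\sin\lambda$. Therefore, with $\lambda=\lambda(t)$,

$$\mathbb E_0\,e^{\mathrm i(\pi+t)\Sigma_j/2+\mathrm i\lambda\chi_j}=\mathrm i^d\Big(\big(\mathrm i\sin\tfrac t2\big)^d\cos\lambda+\mathrm i\sin\lambda\,\cos^d\tfrac t2\Big)=0. \tag{5.2}$$

Fix a smooth even probability density $\varphi_0$ with support in $(-1,1)$. For $\tau\in(0,1]$ let $\varphi(t)=\tau^{-1}\varphi_0(t/\tau)$, and define
$$\psi_r=\psi_r(K,R)=\int\varphi(t)\,e^{\mathrm i(\pi+t)(K-r)+\mathrm i\lambda(t)R}\,dt,\qquad r\in\mathbb Z.$$
These numbers are real and at most one in modulus. The integrand is a product, over the groups, of the factors in (5.2) and a deterministic term. Consequently,

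$$\mathbb E_0\big[\psi_r\,\big|\,(X_i)_{i\notin \mathcal O_j}\big]=0\qquad\text{for every }j. \tag{5.3}$$

By Parseval's identity, $\sum_r\psi_r^2=2\pi\|\varphi\|_{L^2}^2$ for every value of $(K,R)$.

**The perturbation.** For the first assertion of the theorem, take
$$\tau=n^{-\frac1{2d}},\qquad\varrho=4\|\varphi\|_{L^2}\sqrt{\pi\log n}=C\,n^{\frac1{4d}}\sqrt{\log n}.$$
Let $\mathcal E$ be the event that $|\sum_{r=1}^{n/2}\eta_r\psi_r(K',R')|\le\varrho$ for *all* possible values $(K',R')$ of $(K,R)$. This event depends only on the inner variables. There are at most $n^2$ such values, so Hoeffding's inequality gives $\mathbb P_0(\mathcal E^c)\le2n^{-2}$. Define
$$h=\frac{\mathbf 1_{\mathcal E}}\varrho\sum_{r=1}^{n/2}\eta_r\psi_r,\qquad d\mathbb P=(1+h)\,d\mathbb P_0.$$
Since $|h|\le1$, (5.3) shows that $\mathbb P$ is a probability measure and that

$$\text{for every }j,\text{ the family }(X_i)_{i\notin \mathcal O_j}\text{ has the same law under }\mathbb P\text{ and }\mathbb P_0. \tag{5.4}$$

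**The assumptions.** As $B\ge3$, (5.4) implies that the variables keep their marginals and are pairwise independent. Thus $\theta_n=\sigma_n^2=1/4$, and Assumption 1.1 holds with $A=4$.

Join two indices if they belong to the same group or to consecutive groups. This graph has degree at most $6d-1$. Let $I$ and $I'$ be nonempty, disjoint and not joined by an edge. A set meeting every group is connected, so $I\cup I'$ misses some group. By (5.4), the variables in $I\cup I'$ are independent. Hence the graph is a dependency graph.

For $i$ in group $j$, take $N_i=\{i\}\cup \mathcal O_{j'}$ with $|j'-j|=1$. By (5.4), $X_i$ is independent of the variables outside $N_i$. This verifies Assumption 1.2.

**The median.** On the support of $\varphi$ we have $\lambda(t)^2\le1/n$. Since $\mathbb E_0R^2=B\le n$,

$$\mathbb E_0\psi_K=\int\varphi(t)\,\mathbb E_0\cos(\lambda(t)R)\,dt\ge\frac12. \tag{5.5}$$

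Conditionally on the outer variables, and on $\{K\le n/2\}$, the $\mathbb P_0$-mean of $\eta_K$ is zero and the $\mathbb P_0$-mean of $\eta_K\sum_r\eta_r\psi_r$ is $\psi_K$. Inserting $\mathbf 1_{\mathcal E}$ changes the latter by at most $n\,\mathbb P_0(\mathcal E^c)\le2/n$. Together with (5.1), this gives, for large $n$,
$$\mathbb E\,\eta(M_n)=\mathbb E_0\big[(1+h)\,\eta(M_n)\big]\ge\frac1{3\varrho}.$$

The Gaussian approximation to $M_n$ is $G'\sim\mathrm N(0,4/n)$. Since $\eta(x+\delta)=-\eta(x)$,

$$|\mathbb E\,\eta(G')|\le d_{\rm TV}(G',G'+\delta)\le\delta\sqrt n. \tag{5.6}$$

Therefore $d_{\rm TV}(M_n,G')\ge1/(7\varrho)$, which is the first assertion.

**Logarithmic neighborhoods.** Suppose that $d\ge2\log n$, and take $\tau=1$ instead. Since $\tan(1/2)<e^{-1/2}$, we have $|\lambda|\le1/n$ on $[-1,1]$, and
$$|\lambda'|+|\lambda''|\le Cd^2\tan^{d}(1/2)\le C'/n.$$
Also $|R|\le n$. Integrating by parts twice gives $|\psi_r|\le C(1+|K-r|)^{-2}$ for every value of $(K,R)$. Thus $\sum_r|\psi_r|\le\varrho$ for an absolute constant $\varrho$. With this $\varrho$, the event $\mathcal E$ is certain and (5.5) still holds. The same argument gives $d_{\rm TV}(M_n,G')\ge1/(7\varrho)$. ∎

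*Proof of Remark 1.5.* Permute the variables within each group uniformly at random, independently over the groups and of the data. Each marginal becomes uniform on $[-2,2]$, and every pair has a density bounded by $1/4$. The quantities $M_n$, $\theta_n$ and $\sigma_n$ do not change. After any one group is removed, the remaining groups are mutually independent. Two disjoint sets that are not joined by an edge never meet the same group, so the graph is still a dependency graph. ∎

### 5.2. The additional hypotheses

Let $n$ be even, and keep the function $\eta$ and the cells from Section 5.1. As in (5.6), the mean of $\eta$ under a Gaussian law with variance of order $1/n$ tends to zero.

**Remark 5.1 (near ties).** Let $U_1,\dots,U_{n/2}$ be independent and uniform on $[-1,1]$. Put
$$X_{2j-1}=U_j,\qquad X_{2j}=U_j+\delta\,\eta(U_j).$$
All marginals are uniform, the dependency graph is a matching, and $\sigma_n^2=1/2$. Only condition 3 of Assumption 1.1 fails. With probability tending to one, the pairs occupy different cells, and then $\eta(M_n)=(-1)^{k-1}$. The total variation distance is therefore at least $1/2-o(1)$.

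**Remark 5.2 (the graph).** Dey and Terlov assume only that certain singletons, pairs and triples of observations are independent of everything outside a small set. Their assumption allows one index to belong to every neighborhood, and it does not imply convergence in total variation.

To see this, take four outer variables $X_1,\dots,X_4$ and $n-4$ inner ones, and use the density
$$1+s_1s_2s_3s_4\,\eta_{k-2}$$
with respect to the product law. Omitting any outer variable leaves an independent family. Hence Assumption 1.1 holds, and so does their neighborhood assumption with $N_i=N_{ij}=N_{ijl}=\{i,1,2,3,4\}$. However, $\mathbb E\,\eta(M_n)$ tends to $3/8$, the probability that exactly two of four independent fair signs are negative.

### 5.3. Remaining questions

For fixed odd $d\ge3$ and fixed $\Delta\ge6d-1$, Theorems 1.3 and 1.4 determine the worst-case distance for the median up to a factor $\log n$. For even $d\ge4$ they only place the exponent between $1/(4d)$ and $1/(4(d-1))$. The construction fails for even $d$ because (5.2) has no real solution $\lambda$ when $0<|t|\le1$. This suggests the following statement, which we have not proved.

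**Conjecture 5.3.** *For fixed even $d\ge4$ and fixed $\Delta$, Theorem 1.3 holds with $d-1$ in place of $d$, up to logarithmic factors.*

We also leave open the factor $\log\log n$ in Corollary 1.6, the optimal exponent for a fixed stationary sequence, and the corresponding problem for several quantiles jointly.
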